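# A Tangent-Line Proof of Convergence for the Diffusion Reverse Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *DC-DPM: A Divide-and-Conquer Approach for Diffusion Reverse Process* bounds the Kullback–Leibler error of a diffusion sampler by $C_1|\mathcal D|^{(1-\beta)/2}+C_2\varepsilon_y$, where $|\mathcal D|$ is the largest time step and $\varepsilon_y$ is the network error. Its proof uses Gaussian tail estimates and Taylor expansions. The shortest alternative we know, due to Reeves and Pfister, rests on the I-MMSE theorem. We give a proof that needs none of these tools. The log-ratio of the true reverse kernel to the sampler's kernel is convex, and one tangent-line inequality bounds the error of a step. Summing over the steps gives $C_1|\mathcal D|+C_2\varepsilon_y^2$ on every time grid, with explicit constants. Conditioning on a cluster label extends the argument to the divide-and-conquer sampler.

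## 1 Introduction

Diffusion models produce samples by undoing a Gaussian noising process in small steps (Sohl-Dickstein et al., 2015; Ho et al., 2020). Each exact reverse step is a Gaussian mixture, which the sampler replaces by one Gaussian with a learned mean. A convergence proof must show that the accumulated cost of these replacements is small.

Early polynomial guarantees came from stochastic differential equations (Lee et al., 2022; Chen et al., 2023). The DC-DPM paper (Anonymous, n.d.) compares transition densities directly, which lets it treat mixture kernels too. Its main theorem is its Proposition 4, extended to mixture kernels in its Corollary 3. Reeves & Pfister (2025) obtain a better rate by a much shorter discrete-time argument, whose analytic content is supplied by the I-MMSE theorem of Guo et al. (2005).

This paper replaces that analytic content with one line. Let $W=V+Z$, where $Z$ is standard Gaussian and independent of $V$. The density of $W$ relative to that of $Z$ is $e^f$, with $f$ convex and $\nabla f(W)=\mathbb E[V\mid W]$. Therefore

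$$
\mathrm{KL}(W\,\|\,Z)=\mathbb E f(W)\le \mathbb E f(Z)+\mathbb E\langle\nabla f(W),V\rangle\le\mathbb E\big\|\mathbb E[V\mid W]\big\|^2 .
$$

For one reverse step, Pythagoras' theorem turns the right side into the network error plus a term that telescopes. The inequality holds for steps of any length, including the step out of pure noise.

The contribution is the proof. The improved rate for the single-Gaussian sampler is already in Reeves & Pfister (2025), whose constant is half of ours.

Appendix A contains all proofs. The main theorem needs only A.1 and A.2.

## 2 Background: Diffusion Models and Earlier Convergence Proofs

### 2.1 Forward process and reverse kernels

Let $Y$ be drawn uniformly from data points $y_1,\dots,y_N\in\mathbb R^d$. A schedule $\alpha_t$ decreases from $\alpha_0=1$ to $\alpha_1=0$. For $0<s<t\le1$, put

$$
\sigma_t^2=1-\alpha_t^2,\qquad \alpha_{t|s}=\frac{\alpha_t}{\alpha_s},\qquad \sigma_{t|s}^2=1-\alpha_{t|s}^2,\qquad \sigma_{s|t}=\frac{\sigma_{t|s}\sigma_s}{\sigma_t}.
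$$

The forward process starts at $X_0=Y$ and satisfies

$$
X_s=\alpha_sY+\sigma_sG,\qquad X_t=\alpha_{t|s}X_s+\sigma_{t|s}G', \tag{1}
$$

where $G,G'$ are standard Gaussian vectors, independent of each other and of the data draw. Write $p(x_t)$ for the law of $X_t$, so that $p(x_1)=\mathcal N(0,I)$.

Following Kingma et al. (2021), we measure a step by the change in the signal-to-noise ratio $\lambda_t=\alpha_t^2/\sigma_t^2$:

$$
h=\lambda_s-\lambda_t=\frac{\alpha_s^2-\alpha_t^2}{\sigma_s^2\sigma_t^2}. \tag{2}
$$

With $c=\alpha_{t|s}\sigma_s^2/\sigma_t^2$, the usual posterior formula (Ho et al., 2020) reads

$$
X_s=cX_t+\sigma_{s|t}\big(\sqrt h\,Y+Z\big),\qquad Z\sim\mathcal N(0,I)\text{ independent of }(Y,X_t). \tag{3}
$$

To check it, substitute (1) and $\sigma_{s|t}\sqrt h=\alpha_s\sigma_{t|s}^2/\sigma_t^2$. This gives $Z=(\sigma_{t|s}G-\alpha_{t|s}\sigma_sG')/\sigma_t$, which is standard Gaussian and uncorrelated with $X_t-\alpha_tY=\alpha_{t|s}\sigma_sG+\sigma_{t|s}G'$.

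The sampler substitutes a network prediction for $Y$ in (3):

$$
p_\theta(x_s\mid x_t)=\mathcal N\big(cx_t+\sigma_{s|t}\sqrt h\,y_\theta(x_t,t),\ \sigma_{s|t}^2I\big). \tag{4}
$$

This is update (25) of the DC-DPM paper. The ideal prediction and its mean squared error are

$$
\bar y(x,t)=\mathbb E[Y\mid X_t=x],\qquad e_t=\mathbb E\|Y-\bar y(X_t,t)\|^2 .
$$

### 2.2 Convergence with Taylor expansions and with I-MMSE

The DC-DPM paper splits the one-step divergence into integrals over a ball and its complement. It expands the first to third order and bounds the second by Gaussian tail estimates. This takes six lemmas and requires short steps. The network error and the step from $t=1$ each need a further computation.

Reeves & Pfister (2025) first use differential entropies to express the divergence between path laws as a sum of squared errors minus a mutual information. They then invoke I-MMSE, which says that the derivative of this mutual information with respect to $\lambda_t$ is $e_t/2$. Comparing the resulting integral with a Riemann sum leaves terms of the form $\frac h2(e_t-e_s)$, which they bound by telescoping.

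We keep their telescoping step and replace what precedes it. Our proof uses no mutual information and never differentiates a distribution with respect to the noise level.

## 3 Method

We work under the hypotheses of the DC-DPM paper.

**Assumption 1.** *The data set is finite and has diameter at most $M$.*

If $Y'$ is an independent copy of $Y$, this gives $e_1=\frac12\mathbb E\|Y-Y'\|^2\le M^2/2$.

**Assumption 2.** *At every time $t$, $\ \mathbb E\|y_\theta(X_t,t)-\bar y(X_t,t)\|^2<\varepsilon_y^2<1$.*

The network need not be bounded or continuous.

**Assumption 3.** *The schedule satisfies $-C_\alpha\le\alpha_t'<0$ on $[0,1]$.*

The bound $C_\alpha$ converts time steps into steps of $\lambda_t$.

### 3.1 Convergence of DPM from a tangent line

Let $\mathcal D=\{0<t_{\min}=t_0<\dots<t_T=t_{\max}<1\}$, with $T\ge1$. The sampler starts from $\mathcal N(0,I)$ at $t_{T+1}=1$, as in the DC-DPM proof (its equations (60) and (63)), and applies (4) down the grid. Its marginals are $p_\theta(x_{t_i})$. Put

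$$
|\mathcal D|=\max_{0\le i\le T}(t_{i+1}-t_i),\qquad h_i=\lambda_{t_i}-\lambda_{t_{i+1}},\qquad H=\max_{0\le i\le T}h_i .
$$

One local estimate serves for every step.

**Proposition 1.** *For consecutive grid times $s<t\le1$, we have $e_s\le e_t$ and*

$$
\mathrm{KL}\big(p(x_s)\,\|\,p_\theta(x_s)\big)\le\mathrm{KL}\big(p(x_t)\,\|\,p_\theta(x_t)\big)+(\lambda_s-\lambda_t)\big(e_t-e_s+\varepsilon_y^2\big).
$$

The differences $e_t-e_s$ add up to at most the variance of the data, so we never estimate them individually. Summing gives the main theorem.

**Proposition 2 (main theorem).** *For every grid $\mathcal D$,*

$$
\mathrm{KL}\big(p(x_{t_{\min}})\,\|\,p_\theta(x_{t_{\min}})\big)\le He_1+\lambda_{t_{\min}}\varepsilon_y^2\le C_1|\mathcal D|+C_2\varepsilon_y^2, \tag{5}
$$

$$
W_2^2\big(p(x_0),p(x_{t_{\min}})\big)<C_3\,t_{\min}, \tag{6}
$$

*where $C_1=C_\alpha M^2/\sigma_{t_{\min}}^4$, $\ C_2=\lambda_{t_{\min}}$ and $C_3=C_\alpha(\mathbb E\|Y\|^2+2d)$.*

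*In particular, for every $0<\beta<1$ the divergence is at most $C_1|\mathcal D|^{(1-\beta)/2}+C_2\varepsilon_y$, and $W_2^2<C_3|\mathcal D|$ whenever $t_{\min}\le|\mathcal D|$.*

The last sentence is Proposition 4 of the DC-DPM paper, without its smallness condition on $|\mathcal D|$. That proposition leaves two points implicit, and both are necessary (Appendix A.5).

- Its Wasserstein bound requires $t_{\min}=O(|\mathcal D|)$.
- Its KL constants depend on $t_{\min}$. They come from that paper's Proposition 1, where this dependence is stated.

On grids without abrupt jumps near zero, $C_1$ can be chosen independently of $t_{\min}$. The following supplement is not needed for the main theorem.

**Proposition 3.** *If $t_{i+1}\le2t_i$ for all $i$, the divergence in (5) is at most $C|\mathcal D|+\lambda_{t_{\min}}\varepsilon_y^2$, where $C$ depends only on the data and the schedule.*

This covers uniform grids with $t_{\min}=|\mathcal D|$.

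### 3.2 Convergence of the divide-and-conquer sampler

Partition the data arbitrarily into $L$ clusters, and let $\Lambda$ be the cluster of the drawn point. Define

$$
a^l(x,t)=\mathbb P(\Lambda=l\mid X_t=x),\qquad \bar y^l(x,t)=\mathbb E[Y\mid X_t=x,\Lambda=l].
$$

At each step, the DC-DPM sampler draws a label $l$ from a learned probability vector $a_\phi(x_t,t)$. It then applies (4) with a prediction $y_\theta^l$. Write $\hat p_\theta$ for its marginals.

**Assumption 4.** *For every $l$ and every $t\in[t_{\min},1]$, we have $a_\phi^l\ge C_a>0$ and*

$$
\mathbb E\|y_\theta^l-\bar y^l\|^2<\varepsilon_{yl}^2<1,\qquad \mathbb E(a_\phi^l-a^l)^2<\varepsilon_{al}^2<1 .
$$

*The functions are evaluated at $(X_t,t)$, and the two tolerances are common to all clusters.*

The DC-DPM paper also assumes a lower bound on the true weights $a^l$, which we do not need.

**Corollary 1.** *Under Assumptions 1, 3 and 4, for every grid,*

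$$
\mathrm{KL}\big(p(x_{t_{\min}})\,\|\,\hat p_\theta(x_{t_{\min}})\big)\le H\,\mathbb E\big\|Y-\mathbb E[Y\mid\Lambda]\big\|^2+L\lambda_{t_{\min}}\varepsilon_{yl}^2+\frac{(T+1)L}{C_a}\,\varepsilon_{al}^2 . \tag{7}
$$

The first term is at most $He_1\le C_1|\mathcal D|$, and $T+1\le2T$. So (7) implies the bound of order $|\mathcal D|^{(1-\beta)/2}+\varepsilon_{yl}+T\varepsilon_{al}$ in that paper's Corollary 3. It also shows how clustering improves the discretization bound: the within-cluster variance replaces the total variance. The Wasserstein estimate (6) does not involve the sampler and is unchanged.

## 4 Related Work

The closest result is Theorem 1 of Reeves & Pfister (2025). After a change of variables, it gives the first inequality of (5) with an extra factor $\frac12$. Benton et al. (2024) had earlier controlled discretization through the evolution of the posterior covariance. Aghapour et al. (2026) and Aghapour & Bayraktar (2026) derive entropy-based bounds from a Girsanov-type inequality and the denoising error curve. Wainwright (2026) proves, in under three pages, a finer bound stated through the derivative of that curve along the heat flow. We do not attempt these refinements.

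The reduction to single steps by the KL chain rule is standard. It appears in the DC-DPM paper and in Lu (2026). Reeves & Pfister (2025, Theorem 3) also treat randomized predictions, under exact moment matching and sub-Gaussian tails. Assumption 4 provides neither.

Our Lemma 1 is the Gaussian logarithmic Sobolev inequality (Gross, 1975), restricted to Gaussian location mixtures and weakened by a factor of two. We prove it directly. Combining Jensen's inequality, a tangent line and a coupling is a known way to obtain such inequalities for convex functions (Samson, 2000; Gozlan et al., 2017), where a transport inequality then controls the displacement. Our observation is that, for the coupling $W=V+Z$, the conditional mean displacement equals the gradient, so no transport inequality is needed. We have not seen this used for diffusion samplers, although so short a lemma may be folklore.

## 5 Conclusion

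The convergence theorem of the DC-DPM paper follows from a tangent-line inequality, Jensen's inequality, the KL chain rule and Pythagoras' theorem. One estimate handles the discretization error, the network error and the first step together. Its conditional version handles the divide-and-conquer kernel.

## A Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $V$ take finitely many values in $\mathbb R^d$, let $Z\sim\mathcal N(0,I)$ be independent of $V$, and put $W=V+Z$. Then*

$$
\mathrm{KL}\big(\mathrm{Law}(W)\,\|\,\mathcal N(0,I)\big)\le\mathbb E\big\|\mathbb E[V\mid W]\big\|^2 .
$$

*Proof.* The density of $W$ relative to $\mathcal N(0,I)$ is $e^f$, where

$$
f(w)=\log\sum_v\mathbb P(V=v)\,e^{\langle w,v\rangle-\|v\|^2/2}.
$$

As a log-sum-exp of affine functions, $f$ is convex. By Bayes' rule, $\nabla f(w)=\mathbb E[V\mid W=w]$. This gradient is bounded, so the expectations below are finite. The tangent inequality at $W$ gives

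$$
f(W)\le f(Z)+\langle\nabla f(W),W-Z\rangle=f(Z)+\big\langle\mathbb E[V\mid W],V\big\rangle .
$$

Take expectations. The left side becomes the divergence. Jensen's inequality gives $\mathbb Ef(Z)\le\log\mathbb Ee^{f(Z)}=0$. Conditioning on $W$ turns the last term into $\mathbb E\|\mathbb E[V\mid W]\|^2$. $\square$

*Proof of Proposition 1.* For two joint laws $P,Q$ of a pair $(A,B)$, expand their divergence by the chain rule in both orders and drop a nonnegative term. This gives

$$
\mathrm{KL}(P_B\|Q_B)\le\mathrm{KL}(P_A\|Q_A)+\mathbb E_{P_A}\mathrm{KL}(P_{B|A}\|Q_{B|A}). \tag{8}
$$

We apply it with $(A,B)=(X_t,X_s)$ and bound the last term.

Write $\hat y=y_\theta(X_t,t)$ and $m_r=\mathbb E[Y\mid X_r]$. By (1), $X_t$ is a function of $X_s$ and independent noise, so $m_s=\mathbb E[Y\mid X_s,X_t]$.

Condition on $X_t$, and apply the affine bijection

$$
x_s\mapsto\frac{x_s-cX_t}{\sigma_{s|t}}-\sqrt h\,\hat y,
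$$

which preserves divergences. It sends the sampler's kernel (4) to $\mathcal N(0,I)$. By (3), it sends $X_s$ to $W=V+Z$ with $V=\sqrt h\,(Y-\hat y)$. Given $X_t$, observing $W$ is the same as observing $X_s$, so $\mathbb E[V\mid W,X_t]=\sqrt h\,(m_s-\hat y)$. Lemma 1, averaged over $X_t$, yields

$$
\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_t)\,\|\,p_\theta(\cdot\mid X_t)\big)\le h\,\mathbb E\|m_s-\hat y\|^2. \tag{9}
$$

Now $Y-m_s$ is orthogonal to all square-integrable functions of $(X_s,X_t)$, and $Y-m_t$ to all such functions of $X_t$. Hence

$$
e_s+\mathbb E\|m_s-\hat y\|^2=\mathbb E\|Y-\hat y\|^2=e_t+\mathbb E\|m_t-\hat y\|^2. \tag{10}
$$

By Assumption 2, the right side of (9) is therefore at most $h(e_t-e_s+\varepsilon_y^2)$. Identity (10) with $m_t$ in place of $\hat y$ shows that $e_s\le e_t$. $\square$

### A.2 Proof of Proposition 2

The divergence is zero at time $1$, and $\lambda_1=0$. Summing Proposition 1 gives

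$$
\mathrm{KL}\big(p(x_{t_{\min}})\,\|\,p_\theta(x_{t_{\min}})\big)\le\sum_{i=0}^Th_i\,(e_{t_{i+1}}-e_{t_i})+\lambda_{t_{\min}}\varepsilon_y^2\le He_1+\lambda_{t_{\min}}\varepsilon_y^2. \tag{11}
$$

By (2) and Assumption 3, $H\le2C_\alpha|\mathcal D|/\sigma_{t_{\min}}^4$. Together with $e_1\le M^2/2$, this proves (5).

For (6), take $t=t_{\min}$ and couple $Y$ with $\alpha_tY+\sigma_tG$:

$$
W_2^2\le(1-\alpha_t)^2\,\mathbb E\|Y\|^2+d(1-\alpha_t^2)<(1-\alpha_t)\big(\mathbb E\|Y\|^2+2d\big)\le C_3t .
$$

The final assertion follows because $|\mathcal D|<1$ and $\varepsilon_y<1$. $\square$

This completes the proof of the main theorem.

### A.3 Proof of Proposition 3

If all data points coincide, then $e_t=0$ and (11) suffices. Otherwise, let $\rho$ be the least distance between distinct data points. Estimate $Y$ by the data point nearest to $X_t/\alpha_t$. Since the conditional mean minimizes squared error,

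$$
e_t\le M^2\,\mathbb P\big(\|G\|\ge\rho\sqrt{\lambda_t}/2\big).
$$

As $t\to0$, we have $1/\lambda_t=O(t)$. Markov's inequality for $\|G\|^6$, together with $e_t\le M^2$, therefore gives $e_t\le Kt^3$ on $(0,1]$ for some constant $K$.

By Assumption 3, $(1-\alpha_t)/t$ extends to a positive continuous function on $[0,1]$. So $\sigma_t^2\ge\kappa t$ for some $\kappa>0$. From (2) and $t_{i+1}\le2t_i$,

$$
h_i\le\frac{4C_\alpha|\mathcal D|}{\kappa^2\,t_{i+1}^2}.
$$

Group the indices by the interval $(2^{-k-1},2^{-k}]$ containing $t_{i+1}$, and telescope within each group:

$$
\sum_i\frac{e_{t_{i+1}}-e_{t_i}}{t_{i+1}^2}\le\sum_{k\ge0}4^{k+1}K8^{-k}=8K .
$$

The first inequality of (11) now gives the claim with $C=32C_\alpha K/\kappa^2$. $\square$

### A.4 Proof of Corollary 1

Given $X_t$, apply (8) with $A$ the label and $B$ the next state. Averaging over $X_t$ gives

$$
\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_t)\,\|\,\hat p_\theta(\cdot\mid X_t)\big)\le\mathbb E\,\mathrm{KL}(a\|a_\phi)+\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_t,\Lambda)\,\|\,p_\theta^\Lambda(\cdot\mid X_t)\big),
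$$

where $p_\theta^l$ is the kernel (4) with prediction $y_\theta^l$. Since $\log u\le u-1$,

$$
\mathbb E\,\mathrm{KL}(a\|a_\phi)\le\mathbb E\sum_l\frac{(a^l-a_\phi^l)^2}{a_\phi^l}\le\frac{L\varepsilon_{al}^2}{C_a}.
$$

The vector $Z$ in (3) is independent of $(Y,\Lambda,X_t)$. So (9) and (10) hold with $\Lambda$ added to every conditioning and with $\hat y=y_\theta^\Lambda(X_t,t)$. Put $\hat e_t=\mathbb E\|Y-\mathbb E[Y\mid X_t,\Lambda]\|^2$. Then $\hat e_s\le\hat e_t$, and the second term above is at most

$$
h\big(\hat e_t-\hat e_s+\mathbb E\|y_\theta^\Lambda-\bar y^\Lambda\|^2\big)\le h\big(\hat e_t-\hat e_s+L\varepsilon_{yl}^2\big).
$$

Sum over the $T+1$ steps as in (11). Since $\hat e_1=\mathbb E\|Y-\mathbb E[Y\mid\Lambda]\|^2$, this is (7). $\square$

### A.5 The role of $t_{\min}$

**No KL bound is uniform over all fine grids.** Take $Y=\pm1$ with equal probability and the exact prediction $y_\theta(x,t)=\tanh(\alpha_tx/\sigma_t^2)$. Fix $t_1,\dots,t_T$, as finely spaced in $[0,1]$ as desired, and let $t_0\to0$. By (4), the sampler's output converges weakly to a law carried by the open interval $(-1,1)$. The true marginal converges to a law carried by $\{-1,1\}$. By the joint weak lower semicontinuity of KL, the divergence tends to infinity.

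**The constant $C_2$ in (5) is optimal up to a factor of two.** Take $Y=0$ and $y_\theta\equiv v$. The sampler is then the exact reverse process for the data point $v$. Its marginal is $\mathcal N(\alpha_tv,\sigma_t^2I)$, and the divergence equals $\lambda_{t_{\min}}\|v\|^2/2$.

**The Wasserstein bound needs $t_{\min}=O(|\mathcal D|)$.** For $Y=0$, we have $W_2^2=d\sigma_{t_{\min}}^2\ge d\kappa t_{\min}$, with $\kappa$ as in A.3. On uniform grids, this example also shows that the unsquared $W_2$ in Corollary 3 of the DC-DPM paper must be read as $W_2^2$, as in its Proposition 4.
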